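\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\nnn}{{n\in\mathbb{N}}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}

\title{\textsf{Meshulam's theorem in spaces of nonpositive curvature}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

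\begin{abstract}
Successive projections onto finitely many affine subspaces of a Euclidean
space remain bounded, in any order and even without a common point.
Bauschke and Tung carried this result, known as Meshulam's theorem,
over to polyhedra in Hilbert space.

We show that no linear structure is needed. The theorem holds for closed
convex sets in any proper Hadamard space, provided that the sets and the
space have finite local complexity. In particular, it holds for arbitrary
convex subcomplexes of a CAT(0) polyhedral complex of bounded geometry.
For totally geodesic subspaces of a nonpositively curved symmetric space,
our condition is also necessary: all orbits are bounded exactly when every
subcollection has a least-squares solution. Three examples mark the limits
of these results.
\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\text{$X$ is a Hadamard (i.e., complete CAT(0)) space, with metric $d$,}
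\end{equation}
and that
\begin{equation}
\text{$\CC=(C_i)_{i\in I}$ is a finite collection of nonempty closed convex
subsets of $X$.}
\end{equation}
We write $P_i$ for the projector onto $C_i$, and $d_i$ for the distance to
$C_i$. The point of the geodesic segment $[x,y]$ at distance
$\lambda d(x,y)$ from $x$ is $(1-\lambda)x\oplus\lambda y$.
The \emph{relaxed projectors} are the mappings
\begin{equation}
T_{i,\lambda}\colon x\mapsto(1-\lambda)x\oplus\lambda P_ix,
\qquad i\in I,\ \lambda\in[0,1].
\end{equation}
An \emph{orbit} is a finite or infinite sequence that satisfies
\begin{equation}
x_{n+1}=T_{i_n,\lambda_n}x_n,
\end{equation}
with no restriction on $i_n\in I$ and $\lambda_n\in[0,1]$.

If the sets have a common point, then the distance to that point never
increases along an orbit. The following result needs no common point.

\begin{fact}[Meshulam; Bauschke and Tung]
\label{f:known}
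Suppose that $X$ is a Hilbert space and that each $C_i$ is a polyhedron.
Then every orbit is bounded. The same holds if the parameters $\lambda_n$
range over $[0,\lambda]$, where $\lambda<2$.
\end{fact}

For affine subspaces of a Euclidean space, this is
\cite[Theorem~2]{Meshulam}, which grew out of the work of Aharoni, Duchet,
and Wajnryb \cite{ADW}. The general statement is \cite[Theorem~3.2]{BT1}.
Close relatives are the perceptron cycling theorem \cite{BL} and the
results of \cite{BGP} on infinite families of lines. More recently,
Bauschke and Tung \cite{BT2} treated innately regular affine subspaces of
a Hilbert space, and Reem and Censor \cite{RC} added perturbations and
string averaging.

The proofs in \cite{Meshulam,BT1,BT2,RC} are linear. They replace a face
by its affine hull, or they write a projector as a linear mapping plus a
translation. Neither device is available in a Hadamard space, where
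projections can also behave quite differently: Lytchak and Petrunin
\cite{LP} showed that cyclic projections need not be asymptotically
regular. We know of no version of Fact~\ref{f:known} in this setting.

Two questions arise from \cite{BT1}. First, which property of polyhedra
keeps the orbits bounded? Second, both examples in \cite[Section~4]{BT1}
consist of two sets whose distance is not attained; when is nonattainment
the only way in which boundedness can fail? We prove the following.
\begin{itemize}[itemsep=0pt]
\item Suppose that $X$ is proper and that, for each radius, every ball of
that radius, together with its intersections with the sets, has an exact
copy centered in one compact set. Then all orbits satisfy
$d(x_0,x_n)\le\kappa(1+\max_id_i(x_0))$ with a common constant $\kappa$.
This is our main result (Theorem~\ref{t:main}).
\item The hypothesis holds for all convex subcomplexes of a polyhedral
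Hadamard space of bounded geometry (Theorem~\ref{t:complex}). This covers
Bruhat--Tits buildings, the space of phylogenetic trees, and polyhedra in
Euclidean space.
\item Consider complete totally geodesic submanifolds of a symmetric space,
such as hyperbolic space or the cone of positive definite matrices.
Here Meshulam's theorem can fail. We prove that all orbits are bounded if
and only if every subcollection has a least-squares solution
(Theorem~\ref{t:symm}).
\end{itemize}

Several ingredients have precedents. Induction on the number of sets is
used in \cite{BT2}, and separating near sets from far ones is in the spirit
of \cite{BL,Meshulam}. That finitely many local models force infima to be
attained is the idea behind Bridson's theorem on polyhedral isometries
\cite{Bridson}. Producing flat directions by repeated limits is a familiar
technique in nonpositive curvature; see, e.g., \cite{Kleiner}. The term
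``finite local complexity'' comes from the theory of tilings \cite{BG}.

Section~\ref{s:tools} contains the estimates that are valid in every
Hadamard space, and Section~\ref{s:main} proves the main result.
Sections~\ref{s:complex} and~\ref{s:symm} deal with complexes and symmetric
spaces. Section~\ref{s:examples} collects the limiting examples.

For background we refer to \cite{Bacak} and \cite{BH}. The ball $B(x,R)$
is open, and a space is \emph{proper} if its closed balls are compact.

\section{Relaxed projections in Hadamard spaces}
\label{s:tools}

\subsection*{Basic estimates}

The next statements can be found in \cite[Chapters~1 and~2]{Bacak}.

\begin{fact}
\label{f:basic}
Each $d_i$ is convex and $1$-Lipschitz, and each $T_{i,\lambda}$ is
nonexpansive. For all $a,b,x,y\in X$, $\lambda\in[0,1]$, and $c\in C_i$,
\begin{gather}
d\big(a,(1-\lambda)x\oplus\lambda y\big)^2
\le(1-\lambda)d(a,x)^2+\lambda d(a,y)^2-\lambda(1-\lambda)d(x,y)^2,
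\label{e:cat}\\
d(c,P_ix)^2+d_i(x)^2\le d(c,x)^2,
\label{e:proj}\\
d(a,x)^2-d(a,y)^2\le d(b,x)^2-d(b,y)^2+2d(a,b)d(x,y).
\label{e:quad}
\end{gather}
\end{fact}

We also need the usual asymptotic-center argument, with its constant.

\begin{fact}
\label{f:fix}
Let $W\colon X\to X$ be nonexpansive, and suppose that
$d(o,W^no)\le\mu$ for all $n$. Then $W$ has a fixed point $z$ with
$d(o,z)\le\mu$.
\end{fact}
\begin{proof}
The function $g:=\varlimsup_nd(\cdot,W^no)^2$ is continuous, and it is
strongly convex by \eqref{e:cat}. It therefore has a unique minimizer $z$,
and $g(z)+d(o,z)^2\le g(o)\le\mu^2$. Since $g(Wz)\le g(z)$, we have $Wz=z$.
\end{proof}

For $J\subseteq I$, let $\WW_J$ consist of $\Id$ and all finite products of
mappings $T_{i,\lambda}$ with $i\in J$. Set
\begin{equation}
\Delta_J(x):=\max_{i\in J}d_i(x)
\quad\text{and}\quad
\rho_J(x):=\sup_{W\in\WW_J}d(x,Wx)\in[0,+\infty],
\end{equation}
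where $\Delta_\varnothing:=0$. We omit the subscript when $J=I$.
Nonexpansiveness gives
\begin{equation}
\label{e:lip}
\rho(y)\le\rho(x)+2d(x,y).
\end{equation}
Thus there are two possibilities. Either $\rho$ is finite everywhere and
all orbits are bounded, or $\rho\equiv+\infty$ and an unbounded orbit is
obtained by concatenating finite ones.

\begin{lemma}
\label{l:step}
Let $y,z\in X$ and $y':=T_{i,\lambda}y$. Then
\begin{equation}
d(z,y')^2\le d(z,y)^2-d(y,y')\big(d_i(y)-2d_i(z)\big).
\end{equation}
\end{lemma}
\begin{proof}
Set $c:=P_iz$. By \eqref{e:cat} and \eqref{e:proj},
\[
d(c,y')^2-d(c,y)^2\le-\lambda d_i(y)^2=-d(y,y')d_i(y).
\]
By \eqref{e:quad}, replacing $c$ with $z$ adds at most $2d_i(z)d(y,y')$ to
the left side.
\end{proof}

\subsection*{Where an orbit can gain distance}

We now show that, if all proper subcollections behave well, then an orbit
can escape only by returning close to all of the sets at once. The idea is
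to compare a stretch of the orbit with a periodic orbit of a subcollection.

\begin{proposition}
\label{p:key}
Suppose that $I\ne\varnothing$ and that, for every $r\ge0$,
\begin{equation}
\label{e:M}
M(r):=\sup\menge{\rho_J(x)}{J\subsetneq I,\ \Delta_J(x)\le r}<+\infty.
\end{equation}
Let $o\in X$. Then there exist $r^*\ge\Delta(o)$ and $\beta\ge0$ with the
following properties.
\begin{enumerate}[\rm(i)]
\item If an orbit $x_0,\dots,x_N$ satisfies $\Delta(x_n)>r^*$ for all
$n<N$, then $d(o,x_N)^2\le d(o,x_0)^2+\beta$.
\item If $\rho(o)=+\infty$, then
$\menge{Wo}{W\in\WW,\ \Delta(Wo)\le r^*}$ is unbounded.
\end{enumerate}
\end{proposition}
\begin{proof}
Set $m:=|I|$, $a:=\Delta(o)$, and $\mu:=M(a)$. Define $r_0:=0$ and
\begin{equation}
\label{e:rk}
r_{k+1}:=r_k+(1+2\mu)\big(M(r_k)+1\big)+2(a+2\mu),
\end{equation}
and put $r^*:=r_m$ and $\beta:=2\mu M(r^*)$.

(i): Assume that $N\ge1$. One of the $m$ numbers $d_i(x_0)$ exceeds $r_m$.
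Hence some interval $\left]r_k,r_{k+1}\right]$ with $0\le k<m$ contains
none of them. Set
\[
J:=\menge{i\in I}{d_i(x_0)\le r_k}\subsetneq I
\quad\text{and}\quad M:=M(r_k).
\]
Call a step \emph{near} if its index belongs to $J$, and \emph{far}
otherwise. Among the first $j$ steps, let $\ell_j$ be the total length of
the far ones, and let $V_j\in\WW_J$ be the product of the near ones, in
their original order. Let $n\ge1$ be the first index with $\ell_n\ge1$,
or let $n:=N$ if there is none.

By nonexpansiveness and induction, $d(x_j,V_jx_0)\le\ell_j$. Therefore
\begin{equation}
\label{e:stay}
d(x_0,x_j)\le M+\ell_j.
\end{equation}
For $j<n$ and $i\notin J$, it follows from \eqref{e:rk} that
\begin{equation}
\label{e:far}
d_i(x_j)\ge r_{k+1}-M-1\ge2\mu(M+1)+2(a+2\mu).
\end{equation}

Because $\rho_J(o)\le\mu$, Fact~\ref{f:fix} provides $z=V_nz$ with
$d(o,z)\le\mu$. Set $z_j:=V_jz$. Then $z_0=z_n=z$ and
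$d(o,z_j)\le d(o,V_jo)+d(o,z)\le2\mu$, so that $\Delta(z_j)\le a+2\mu$.

A near step does not increase $d(z_j,x_j)^2$. In a far step we have
$z_{j+1}=z_j$, and by Lemma~\ref{l:step} and \eqref{e:far} this quantity
decreases by at least $2\mu(M+1)$ times the length of the step. Summing,
we find
\[
d(z,x_n)^2-d(z,x_0)^2\le-2\mu(M+1)\ell_n.
\]
Now \eqref{e:quad} and \eqref{e:stay} yield
\begin{equation}
d(o,x_n)^2-d(o,x_0)^2
\le-2\mu(M+1)\ell_n+2\mu(M+\ell_n)
=2\mu M(1-\ell_n).
\end{equation}
The right side is at most $\beta$. If $n<N$, then it is at most $0$, and
we repeat the argument starting from $x_n$. This proves (i).

(ii): Given an orbit $o=x_0,\dots,x_N$, let $j$ be the last index with
$\Delta(x_j)\le r^*$. If $j<N$, then $d(x_j,x_{j+1})\le r^*$ and (i)
applies to $x_{j+1},\dots,x_N$. In all cases,
$d(o,x_N)^2\le(d(o,x_j)+r^*)^2+\beta$. So if the set in (ii) is bounded,
then $\rho(o)<+\infty$.
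\end{proof}

\subsection*{Rays and lines}

\emph{Rays} and \emph{lines} are isometric mappings of
$\left[0,+\infty\right[$ and of $\RR$ into $X$. The \emph{Busemann
function} of a ray $\gamma$ is
$b_\gamma:=\lim_{t\to+\infty}\big(d(\cdot,\gamma(t))-t\big)$.
We use the following properties; see \cite[Chapter~II.8]{BH}.

\begin{fact}
\label{f:ray}
The function $b_\gamma$ is convex and $1$-Lipschitz. For each $y\in X$,
there is a ray $\alpha$ with $\alpha(0)=y$ and
$\sup_td(\alpha(t),\gamma(t))<+\infty$. It satisfies
$b_\alpha=b_\gamma-b_\gamma(y)$.
\end{fact}

A line $\gamma$ has two Busemann functions $b^\pm_\gamma$, which belong to
the rays $t\mapsto\gamma(\pm t)$. The triangle inequality gives
$b^+_\gamma+b^-_\gamma\ge0$. Hence both functions vanish on the closed
convex set
\begin{equation}
\gamma^\perp:=\menge{y\in X}{b^+_\gamma(y)\le0
\text{ and }b^-_\gamma(y)\le0},
\end{equation}
which contains $\gamma(0)$. Two lines $\gamma,\tilde\gamma$ are
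\emph{parallel} if $\sup_td(\gamma(t),\tilde\gamma(t))<+\infty$.
A ray or line is \emph{admissible} if $\Delta$ is bounded on it.

\begin{lemma}
\label{l:line}
\leavevmode
\begin{enumerate}[\rm(i)]
\item If $\gamma$ is an admissible ray and $W\in\WW$, then
$b_\gamma\circ W\le b_\gamma$. Consequently, if $\gamma$ is an admissible
line, then $W(\gamma^\perp)\subseteq\gamma^\perp$.
\item Let $\gamma$ be a line. Then $y\in\gamma^\perp$ if and only if
\begin{equation}
\label{e:pyth}
(\forall s\in\RR)\quad d(y,\gamma(s))^2=d(y,\gamma(0))^2+s^2.
\end{equation}
\item If $y\in\gamma^\perp$, then there is a line $\tilde\gamma$ parallel
to $\gamma$ with $\tilde\gamma(0)=y$ and
$\tilde\gamma^\perp=\gamma^\perp$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Let $y'=T_{i,\lambda}y$. By Lemma~\ref{l:step}, the difference
$d(\gamma(t),y')^2-d(\gamma(t),y)^2$ is bounded above in $t$.
Divide it by $d(\gamma(t),y')+d(\gamma(t),y)$ and let $t\to+\infty$.

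(ii): The function $h(s):=d(y,\gamma(s))^2-s^2$ is convex by
\eqref{e:cat}, and $h(\pm s)/s\to2b^\pm_\gamma(y)$ as $s\to+\infty$.
Thus $h$ is constant exactly when both limits are nonpositive.

(iii): Let $\alpha^\pm$ be the rays from $y$ that Fact~\ref{f:ray}
associates with the two halves of $\gamma$. Then
$b_{\alpha^\pm}=b^\pm_\gamma$. In particular,
$b^+_\gamma(\alpha^+(s))=-s$ and
$b^+_\gamma(\alpha^-(t))\ge-b^-_\gamma(\alpha^-(t))=t$.
Hence $d(\alpha^+(s),\alpha^-(t))\ge s+t$. So the two rays form a line,
whose Busemann functions are those of $\gamma$.
\end{proof}

\section{Extension to collections of finite local complexity}
\label{s:main}

\subsection*{Local patterns and their limits}

Let $X'$ be a metric space with subsets $(C_i')_{i\in I}$, possibly empty.
We say that $x\in X$ and $x'\in X'$ are \emph{$R$-equivalent} if there is
a surjective isometry $\varphi\colon B(x,R)\to B(x',R)$ such that
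\begin{equation}
\varphi(x)=x'
\quad\text{and}\quad
(\forall i\in I)\ \ \varphi\big(C_i\cap B(x,R)\big)=C_i'\cap B(x',R).
\end{equation}

\begin{definition}
\label{d:flc}
The pair $(X,\CC)$ has \emph{finite local complexity} if $X$ is proper
and, for every $R>0$, there is a compact set $K_R\subseteq X$ such that
each point of $X$ is $R$-equivalent to a point of $K_R$.
\end{definition}

The isometries need not extend to $X$, so no global symmetry is assumed.
The property passes to subcollections. In verifying it, one may use models
outside $X$:

\begin{lemma}
\label{l:models}
Let $X$ be proper. Suppose that for every $R>0$ there are finitely many
metric spaces $X_l$, each with subsets indexed by $I$ and with a compact
subset $D_l$, such that every point of $X$ is $R$-equivalent to a point of
some $D_l$. Then $(X,\CC)$ has finite local complexity.
\end{lemma}
\begin{proof}
Use the hypothesis for $R+1$, and let $x'$ be the point assigned to
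$x\in X$. By total boundedness there is a finite set $F\subseteq X$ such
that every $x'$ lies in a ball $B(y',1)$ with $y\in F$. The isometry
$B(y',R+1)\to B(y,R+1)$ restricts to an $R$-equivalence between $x'$ and
a point of $B(y,1)$. So the closed $1$-neighborhood of $F$ serves as $K_R$.
\end{proof}

\begin{lemma}
\label{l:local}
Let $(X',\CC')$ also satisfy the standing assumptions, and let $x\in X$ and
$x'\in X'$ be $R$-equivalent.
\begin{enumerate}[\rm(i)]
\item If $d_i(x)<R$, then $d_i'(x')=d_i(x)$.
\item If $L\ge0$, $L+\Delta(x)<R$, and $\rho(x)>L$, then $\rho'(x')>L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) is immediate. For (ii), let $d(x,y)\le L$. Then
$d(x,P_iy)\le d_i(x)+L<R$, and likewise $P_i'\varphi(y)\in B(x',R)$.
Hence $\varphi(P_iy)=P_i'\varphi(y)$. Since balls are convex,
$\varphi(T_{i,\lambda}y)=T'_{i,\lambda}\varphi(y)$. Thus $\varphi$ carries
an orbit of $x$, up to and including its first term at distance greater
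than $L$ from $x$, to an orbit of $x'$.
\end{proof}

Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$, and let
$(x_n)_\nnn$ be any sequence in $X$ with $\sup_n\Delta(x_n)<+\infty$.
The \emph{limit of $(X,\CC)$ along $(x_n)_\nnn$} is the following pair
$(X^\omega,\CC^\omega)$. The points of $X^\omega$ are the classes $[y_n]$
of sequences with $\sup_nd(x_n,y_n)<+\infty$, for the pseudometric
$\lim_\omega d(y_n,z_n)$. This is a Hadamard space
\cite[Lemma~I.5.53 and Corollary~II.3.10]{BH}. The set $C_i^\omega$
consists of the classes of such sequences in $C_i$. It is nonempty, closed,
and convex, and
\[
d_i^\omega([y_n])=\lim\nolimits_\omega d_i(y_n).
\]

\begin{lemma}
\label{l:limit}
Let $(X,\CC)$ have finite local complexity, and let
$(X^\omega,\CC^\omega)$ be its limit along $(x_n)_\nnn$.
\begin{enumerate}[\rm(i)]
\item For every $R>0$, each point of $X^\omega$ is $R$-equivalent to a
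point of $K_R$.
\item $(X^\omega,\CC^\omega)$ has finite local complexity.
\item If $\rho(x_n)\to+\infty$, in particular if $\rho\equiv+\infty$,
then $\rho^\omega\equiv+\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): Let $y=[y_n]$. Choose $R$-equivalences
$\varphi_n\colon B(y_n,R)\to B(y_n',R)$ with $y_n'\in K_R$, and set
$y':=\lim_\omega y_n'\in K_R$. If $[u_n]\in B(y,R)$, then
$u_n\in B(y_n,R)$ for $\omega$-almost all $n$. As $X$ is proper, we may
define
\[
\varphi([u_n]):=\lim\nolimits_\omega\varphi_n(u_n).
\]
This mapping preserves distances, sends $y$ to $y'$, and maps
$C_i^\omega\cap B(y,R)$ into $C_i$. A point $v\in B(y',R)$ lies in
$B(y_n',R)$ for $\omega$-almost all $n$. It is the image of
$[\varphi_n^{-1}(v)]$, which belongs to $C_i^\omega$ if $v\in C_i$.
So $\varphi$ is an $R$-equivalence.

(ii): By (i), $X^\omega$ is proper and Lemma~\ref{l:models} applies.

(iii): Let $L\ge0$ and $R>L+1+\sup_n\Delta(x_n)$. Apply the construction
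in (i) to $[x_n]$, obtaining points $x_n'$ and $x'$ in $K_R$.
By Lemma~\ref{l:local}, $\Delta(x_n')=\Delta(x_n)$, and $\rho(x_n')>L+1$
for all large $n$. For some such $n$ we have $d(x_n',x')<1/2$. Thus
$\rho(x')>L$ by \eqref{e:lip}. Lemma~\ref{l:local} now gives
$\rho^\omega([x_n])>L$.
\end{proof}

Item (iii) is where exact equivalence matters. An orbit of $x_n$ may need
more and more steps to travel the distance $L$, so mere convergence of the
local patterns would say nothing about $\rho^\omega$.

We also obtain a coarse version of Hoffman's error bound.

\begin{lemma}
\label{l:hoffman}
Let $(X,\CC)$ have finite local complexity, let $r>\inf\Delta$, and set
$S:=\menge{x\in X}{\Delta(x)\le r}$. Then there is $H\ge0$ such that
$d(x,S)\le H(1+\Delta(x))$ for all $x\in X$.
\end{lemma}
\begin{proof}
We claim that $H:=\sup\menge{d(x,S)}{\Delta(x)\le r+1}$ is finite.
If not, take the limit along a sequence with $\Delta(x_n)\le r+1$ and
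$d(x_n,S)\to+\infty$. Then $r\le\inf\Delta^\omega\le r+1$.
By Lemmas~\ref{l:limit}(ii) and~\ref{l:local}(i), this infimum may be taken
over a compact set, so it is attained at some $y$. The point $y$ is
$(r+4)$-equivalent to some $y'\in X$. By Lemma~\ref{l:local}(i), the
equivalence identifies $\Delta^\omega$ on $B(y,1)$ with $\Delta$ on
$B(y',1)$. Hence $y'$ is a local, and so a global, minimizer of the convex
function $\Delta$. This contradicts $\Delta(y')\ge r>\inf\Delta$.

Now let $\Delta(x)>r+1$, and let $p$ be the projection of $x$ onto $S$.
Choose $u=(1-t)p\oplus tx$ with $\Delta(u)=r+1$. Convexity gives
$1\le t(\Delta(x)-r)$, while $t\,d(x,S)=d(u,S)\le H$.
Therefore $d(x,S)\le H\Delta(x)$.
\end{proof}

\subsection*{The extension}

\begin{theorem}[main result]
\label{t:main}
Suppose that $(X,\CC)$ has finite local complexity. Then there is
$\kappa\ge0$ such that every orbit $(x_n)_\nnn$ satisfies
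\begin{equation}
\label{e:main}
(\forall\nnn)\quad
d(x_0,x_n)\le\kappa\Big(1+\max_{i\in I}d_i(x_0)\Big).
\end{equation}
Moreover, there is a ball that contains a fixed point of every finite
product of relaxed projectors.
\end{theorem}
\begin{proof}
We prove by induction on $|I|$, for all pairs of finite local complexity
simultaneously, that
\begin{equation}
\label{e:claim}
\text{$\rho$ is bounded on each sublevel set of $\Delta$.}
\end{equation}
This suffices. Indeed, with $S$ as in Lemma~\ref{l:hoffman},
\eqref{e:lip} gives $\rho(x)\le\sup\rho(S)+2H(1+\Delta(x))$, which is
\eqref{e:main}. The last assertion then follows from Fact~\ref{f:fix}.

If $I=\varnothing$, then $\rho\equiv0$. Let $I\ne\varnothing$, and assume
\eqref{e:claim} for smaller index sets. Then \eqref{e:M} holds for every
pair of finite local complexity indexed by $I$. Call such a pair
\emph{bad} if $\rho\equiv+\infty$. If \eqref{e:claim} fails, then
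Lemma~\ref{l:limit} produces a bad pair. We show that no bad pair exists.

A \emph{$k$-frame} at a point $o$ is a list $\gamma_1,\dots,\gamma_k$ of
admissible lines such that
\[
\gamma_j(0)=o\ \text{ for all $j$},
\qquad
\gamma_l(\RR)\subseteq\gamma_j^\perp\ \text{ whenever $j<l$}.
\]
The empty list is a $0$-frame at any point.

\emph{Step 1: A bad pair with a $k$-frame has a limit that is a bad pair
with a $(k+1)$-frame.}

Let $\gamma_1,\dots,\gamma_k$ be a frame at $o$ in a bad pair $(X,\CC)$.
Proposition~\ref{p:key}(ii) provides points $y_n=W_no$ with
$\Delta(y_n)\le r^*$ and $d(o,y_n)\to+\infty$. By Lemma~\ref{l:line}(i),
each $y_n$ lies in every $\gamma_j^\perp$. By convexity,
\begin{equation}
\label{e:segment}
[o,y_n]\subseteq\menge{x\in X}{\Delta(x)\le r^*}
\cap\gamma_1^\perp\cap\dots\cap\gamma_k^\perp.
\end{equation}
Let $o_n$ be the midpoint of $[o,y_n]$. By Lemma~\ref{l:line}(iii), there
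are lines $\gamma_{j,n}$ parallel to $\gamma_j$ with $\gamma_{j,n}(0)=o_n$
and $\gamma_{j,n}^\perp=\gamma_j^\perp$.

Recall that a bounded convex function on $\RR$ is constant. Since $\Delta$
is bounded on $\gamma_{j,n}$, it equals $\Delta(o_n)\le r^*$ there.
If $j<l$, then $b^\pm_{\gamma_j}$ vanish on $\gamma_l$ and hence are
bounded on $\gamma_{l,n}$. They vanish at $o_n$, and therefore on all of
$\gamma_{l,n}$. Thus $\gamma_{1,n},\dots,\gamma_{k,n}$ is a frame at $o_n$.

Take the limit along $(o_n)_\nnn$. It is bad by Lemma~\ref{l:limit}.
The lines $\gamma_{j,n}$ define lines
$\gamma_j^\omega\colon s\mapsto[\gamma_{j,n}(s)]$. The segments $[o,y_n]$,
parametrized by signed distance from $o_n$, define one more line
$\gamma_{k+1}^\omega$. On all of these lines, $\Delta^\omega\le r^*$.
Identity \eqref{e:pyth} passes to the limit. Together with
\eqref{e:segment}, this shows that
$\gamma_1^\omega,\dots,\gamma_{k+1}^\omega$ is a frame at $[o_n]$.

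\emph{Step 2: The size of a frame is bounded.}

Let $\nu(X)$ be the largest number of points with pairwise distances at
least $1$ in a ball $B(x,2)$, where $x\in X$. This is finite, because we
may take $x\in K_2$ and $X$ is proper. By Lemma~\ref{l:limit}(i), it does
not increase under limits. For a $k$-frame at $o$, the points
$\gamma_j(1)\in B(o,2)$ have pairwise distances $\sqrt2$ by
\eqref{e:pyth}. Hence $k\le\nu(X)$.

Applying Step~1 to a bad pair $\nu(X)+1$ times contradicts Step~2.
\end{proof}

\begin{corollary}
\label{c:group}
Let $X$ be proper, and let a group $\Gamma$ act on $X$ by isometries,
properly discontinuously and cocompactly. Suppose that each $C_i$ is
preserved by a subgroup that acts cocompactly on $C_i$. Then
\eqref{e:main} holds for all orbits.
\end{corollary}
\begin{proof}
Choose a compact set $D$ with $\Gamma D=X$, and compact sets
$D_i\subseteq C_i$ whose translates under the respective subgroups cover
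$C_i$. Let $U$ be the open $R$-neighborhood of $D$. A translate of $C_i$
that meets $U$ can be written as $gC_i$ with $gD_i\cap U\ne\varnothing$,
and there are finitely many such $g$. So the collection
$(gC_i\cap U)_{i\in I}$ takes finitely many values as $g$ ranges over
$\Gamma$. If $gx\in D$, then $x$ is $R$-equivalent to $gx$ with respect to
this collection. Apply Lemma~\ref{l:models} and Theorem~\ref{t:main}.
\end{proof}

For instance, $X$ may be the universal cover of a compact manifold of
nonpositive curvature, and the $C_i$ may be lifts of compact totally
geodesic submanifolds.

\section{Extension to polyhedral complexes}
\label{s:complex}

We now suppose that $X$ is covered by subsets, called \emph{cells}, with
the following properties.
\begin{enumerate}[(P1)]
\item Each cell is isometric to a member of a fixed finite list of
Euclidean convex polyhedra. These may be unbounded, but they contain no
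lines.
\item Each nonempty face of a cell is a cell, and two cells that meet do so
in a common face.
\item For each $R$, the number of cells that meet $B(x,R)$ is bounded
independently of $x$.
\end{enumerate}
We then call $X$ a \emph{polyhedral Hadamard space of bounded geometry}.
Such a space is proper. A \emph{subcomplex} is a union of cells. It may
have infinitely many cells and need not be periodic.

\begin{theorem}
\label{t:complex}
Let $X$ be a polyhedral Hadamard space of bounded geometry, and let each
$C_i$ be a convex subcomplex. Then $(X,\CC)$ has finite local complexity.
Consequently, all orbits are bounded and satisfy \eqref{e:main}.
\end{theorem}
\begin{proof}
Suppose not. Then there are $R>0$, $o\in X$, and points $x_n$ such that
$x_n$ is not $R$-equivalent to any point of $B(o,n)$. Set $S:=R+1$.

\emph{Step 1: Fixing the combinatorics.}
Consider the cells that meet $B(x_n,2S+2)$. Their number is bounded, and a
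polyhedron without lines has only finitely many isometries. After passing
to a subsequence, we may therefore list these cells as
$\psi^n_\tau(Q_\tau)$, where $\tau$ runs through a finite partially ordered
set $\Sigma$, the $\psi^n_\tau$ are isometries, and the following data do
not depend on $n$:
\begin{itemize}[itemsep=0pt]
\item the polyhedra $Q_\tau$, each full-dimensional in a Euclidean space
$E_\tau$;
\item the inclusion relation $\sigma\le\tau$ among the cells, and the
affine isometric embeddings $\iota_{\sigma\tau}\colon E_\sigma\to E_\tau$
with $\psi^n_\tau\circ\iota_{\sigma\tau}=\psi^n_\sigma$ on $Q_\sigma$;
\item the information which cells are contained in which sets $C_i$.
\end{itemize}
Let $\psi^n_\tau(p^n_\tau)$ be the projection of $x_n$ onto
$\psi^n_\tau(Q_\tau)$, and let $\delta^n_\tau$ be its distance from $x_n$.
The numbers $\delta^n_\tau$ and the vectors
$p^n_\tau-\iota_{\sigma\tau}(p^n_\sigma)$ are bounded, so we may assume
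that they converge.

Write $L_{\sigma\tau}$ for the linear part of $\iota_{\sigma\tau}$, and
consider the linear mapping
\[
\Lambda\colon(v_\tau)_{\tau\in\Sigma}\mapsto
(v_\tau-L_{\sigma\tau}v_\sigma)_{\sigma\le\tau}
\]
between finite-dimensional spaces. As $k,n\to\infty$, we have
$\Lambda(p^k-p^n)\to0$, so the distance from $p^k-p^n$ to $\ker\Lambda$
tends to $0$. Fix $k$ so large that for each $n\ge k$ there is
$t\in\ker\Lambda$ with
\begin{equation}
\label{e:t}
(\forall\tau\in\Sigma)\quad
\|p^n_\tau+t_\tau-p^k_\tau\|<1
\quad\text{and}\quad|\delta^n_\tau-\delta^k_\tau|<1.
\end{equation}

\emph{Step 2: Translating within each cell.}
Let $y\in Q_\tau$ and $\psi^n_\tau(y)\in B(x_n,S)$. We claim that
$y+t_\tau\in Q_\tau$. We have $\delta^n_\tau<S$, and $\|y-p^n_\tau\|<S$
because projectors are nonexpansive. By \eqref{e:t},
\[
\delta^k_\tau<S+1
\quad\text{and}\quad
\|y+t_\tau-p^k_\tau\|<S+1.
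\]
If the claim fails, then the segment from $p^k_\tau$ to $y+t_\tau$ leaves
$Q_\tau$ through a facet $F$ whose defining inequality is violated by
$y+t_\tau$. The cell $\psi^k_\tau(F)$ meets $B(x_k,2S+2)$, so
$F=\iota_{\sigma\tau}(Q_\sigma)$ for some $\sigma\in\Sigma$. But then
$t_\tau=L_{\sigma\tau}t_\sigma$ is parallel to $F$, and $y$ violates the
same inequality. This is absurd.

\emph{Step 3: Assembling the translations.}
Define $\varphi\colon B(x_n,S)\to X$ by
\[
\varphi\big(\psi^n_\tau(y)\big):=\psi^k_\tau(y+t_\tau).
\]
This is unambiguous by (P2) and because $t\in\ker\Lambda$. A segment in
$B(x_n,S)$ splits into finitely many pieces, each within a cell, so
$\varphi$ is nonexpansive. It maps points of $C_i$ to points of $C_i$.
Applying \eqref{e:t} to a cell that contains $x_n$, we see that
$x':=\varphi(x_n)$ lies in $B(x_k,1)$.

Interchanging $n$ and $k$, and replacing $t$ by $-t$, we obtain a
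nonexpansive mapping $\varphi'\colon B(x_k,S)\to X$ that also respects each
$C_i$. Now
\[
\varphi\big(B(x_n,R)\big)\subseteq B(x',R)\subseteq B(x_k,S),
\]
and $\varphi'\circ\varphi=\Id$ on $B(x_n,R)$. In particular,
$\varphi'(x')=x_n$. Hence $\varphi'$ maps $B(x',R)$ into $B(x_n,R)$, and
$\varphi\circ\varphi'=\Id$ on $B(x',R)$.

Thus every $x_n$ with $n\ge k$ is $R$-equivalent to a point of $B(x_k,1)$,
contrary to the choice of the sequence. The last assertion follows from
Theorem~\ref{t:main}.
\end{proof}

If all cells are compact, then we may arrange that $p^n$ converges and take
$t=0$. The same proof therefore applies when the cells are compact
hyperbolic polytopes.

\begin{example}
\label{ex:complexes}
Theorem~\ref{t:complex} covers the following situations.
\begin{enumerate}[(i)]
\item Polyhedra in $\RR^N$. The cells are the closed faces of the
arrangement formed by the defining hyperplanes and the coordinate
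hyperplanes.
\item The Billera--Holmes--Vogtmann space of phylogenetic trees
\cite{BHV}, which is a Hadamard space made of finitely many coordinate
orthants of some $\RR^N$. The $C_i$ may be any closed convex sets that meet
each orthant in a polyhedron. One subdivides as in (i).
\item Convex subcomplexes of a CAT(0) piecewise Euclidean simplicial
complex with finitely many shapes and bounded vertex degrees. Examples are
apartments in the Bruhat--Tits building of $\mathrm{SL}_N(\mathbb Q_p)$.
\end{enumerate}
\end{example}

\begin{remark}[over-relaxation]
Parameters $\lambda>1$ have no meaning in a general Hadamard space.
In Euclidean space, they can be simulated. Let $A\subseteq\RR^N$ be an
affine subspace with direction space $L$. For $1\le j\le q$, set
\[
A_j:=\menge{\big(a+\cos(j\pi/q)u,\ \sin(j\pi/q)u\big)}
{a\in A,\ u\in L^\perp}\subseteq\RR^N\times\RR^N.
\]
Projecting $(a+u,0)$ onto $A_1,\dots,A_q$ in turn gives
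$(a-\cos^q(\pi/q)u,0)$. One more relaxed projection, onto $A\times\{0\}$,
reproduces any parameter in $[1,1+\cos^q(\pi/q)]$. Since
$\cos^q(\pi/q)\to1$, Example~\ref{ex:complexes}(i) contains Meshulam's
theorem for every $\lambda<2$. The reductions in \cite{BT1} then give all
of Fact~\ref{f:known}.
\end{remark}

\section{Extension to symmetric spaces}
\label{s:symm}

We now suppose that
\begin{equation}
\text{$X$ is a simply connected Riemannian symmetric space of nonpositive
curvature.}
\end{equation}
A Euclidean factor is allowed. By a \emph{subspace} we mean a complete,
connected, totally geodesic submanifold. Subspaces are closed and convex,
and in Euclidean space they are the affine subspaces.

Let $s_p$ be the geodesic symmetry at $p$. The \emph{transvections} along a
line $\gamma$ are the isometries $\tau_t:=s_{\gamma(t/2)}s_{\gamma(0)}$.
They satisfy $\tau_t\gamma(0)=\gamma(t)$. We need two standard facts;
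see \cite[Chapters~IV and~V]{Helgason} for the background.

\begin{fact}
\label{f:symm}
Let $A$ be a subspace of $X$.
\begin{enumerate}[\rm(i)]
\item The projector onto $A$ and the squared distance to $A$ are real
analytic.
\item If $A$ contains a line parallel to $\gamma$, then the transvections
along $\gamma$ map $A$ onto itself.
\end{enumerate}
\end{fact}
\begin{proof}
(i): The normal exponential mapping of $A$ is an analytic diffeomorphism
onto $X$.

(ii): Let $\tilde\gamma$ be the parallel line. Symmetries at points of $A$
preserve $A$, and hence so do the transvections along $\tilde\gamma$.
Regard the tangent space at $p:=\gamma(0)$ as a subspace of the Lie algebra
of the isometry group, and let $v:=\dot\gamma(0)$. By the flat strip
theorem \cite[Theorem~II.2.13]{BH}, we may assume that
$\tilde\gamma(t)=\exp(w+tv)p$, where $w=0$ or $v,w$ span a plane of zero
curvature. In both cases $[v,w]=0$. Thus $\tilde\gamma=\exp(w)\gamma$, and
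its transvections are $\exp(w)\exp(tv)\exp(-w)=\exp(tv)=\tau_t$.
\end{proof}

\begin{theorem}
\label{t:symm}
Suppose that each $C_i$ is a subspace of $X$. Then the following are
equivalent.
\begin{enumerate}[\rm(i)]
\item Every orbit is bounded.
\item Each nonempty $J\subseteq I$ has an enumeration $i_1,\dots,i_q$ for
which the iterates of $P_{i_q}\cdots P_{i_1}$ at some point are bounded.
\item For each nonempty $J\subseteq I$, the function $\sum_{i\in J}d_i^2$
attains its infimum.
\item $(X,\CC)$ has finite local complexity.
\end{enumerate}
When these conditions hold, all orbits satisfy \eqref{e:main}.
\end{theorem}
\begin{proof}
Theorem~\ref{t:main} gives (iv)$\Rightarrow$(i), and (i)$\Rightarrow$(ii)
is clear. Under (iv), Lemma~\ref{l:local}(i) shows that the infimum in
(iii) may be taken over $K_R$ for large $R$. Hence (iv)$\Rightarrow$(iii).

It remains to derive (iv) from each of (ii) and (iii). Fix a nonempty
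$J\subseteq I$. Below, admissibility refers to $(C_i)_{i\in J}$.

\emph{Step 1: There is a point $p=p_J$ such that every admissible ray from
$p$ extends to an admissible line.}

Assume (iii), and let $p$ minimize $f:=\sum_{i\in J}d_i^2$. Let $\gamma$
be a line with $\gamma(0)=p$ whose positive half is admissible.
On $\left[0,+\infty\right[$, the convex function $f\circ\gamma$ is bounded
and hence nonincreasing. As $p$ is a minimizer, it is constant there.
By analyticity, it is constant on $\RR$.

Now assume (ii). By Fact~\ref{f:fix}, $W:=P_{i_q}\cdots P_{i_1}$ has a
fixed point $p$. Let $\gamma$ be as before, let $t\ge0$, and set
$y:=W\gamma(t)$. Then $b^+_\gamma(y)\le-t$ by Lemma~\ref{l:line}(i), and
$b^-_\gamma(y)\le d(y,p)\le t$. Lemma~\ref{l:line}(ii), applied to the line
$\gamma(\cdot+t)$, gives
\[
d(y,p)^2=d(y,\gamma(t))^2+t^2.
\]
Hence $y=\gamma(t)$. By analyticity, $W\circ\gamma=\gamma$ on all of $\RR$.
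Since projectors are nonexpansive, each of the curves $\gamma_0:=\gamma$
and $\gamma_j:=P_{i_j}\circ\gamma_{j-1}$ is a line.

For $u,v\in X$, inequality \eqref{e:quad} gives
\[
d(u,P_iv)^2-d(u,v)^2\le d(P_iu,P_iv)^2-d(P_iu,v)^2+2d_i(u)d_i(v).
\]
Using \eqref{e:proj} twice, we deduce that
\begin{equation}
d(P_iu,P_iv)^2+\big(d_i(u)-d_i(v)\big)^2\le d(u,v)^2.
\end{equation}
Thus $d_{i_j}$ is constant on $\gamma_{j-1}$. So all the lines
$\gamma_j$ are parallel to $\gamma$. As $\gamma_j$ lies in $C_{i_j}$,
the line $\gamma$ is admissible.

\emph{Step 2: Let $G_J$ be the group of isometries that preserve each $C_i$
with $i\in J$. Then every admissible ray from $p$ lies in $G_Jp$.}

Extend the ray to an admissible line $\gamma$, and let $i\in J$.
By Lemma~\ref{l:line}(i), $b^\pm_\gamma(P_i\gamma(t))\le\mp t$, and
equality holds because $b^+_\gamma+b^-_\gamma\ge0$. It follows that the
nonexpansive curve $P_i\circ\gamma$ is a line. It lies in $C_i$ and is
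parallel to $\gamma$. By Fact~\ref{f:symm}(ii), $\tau_t\in G_J$, and so
$\gamma(t)=\tau_tp\in G_Jp$.

\emph{Step 3: The distance to $G_Jp$ is bounded on each sublevel set of
$\Delta_J$.}

Suppose that $\Delta_J(x_n)\le r$ and $d(x_n,G_Jp)\to+\infty$.
Moving $x_n$ by an element of $G_J$, we may assume that
$d(x_n,p)\le d(x_n,G_Jp)+1$. A subsequence of the segments $[p,x_n]$
converges to a ray $\gamma$. This ray is admissible by convexity of
$\Delta_J$, and it satisfies $d(\gamma(t),G_Jp)\ge t-1$.
This contradicts Step~2.

\emph{Step 4: Conclusion.}
Step~3 also holds for $J=\varnothing$ and any $p$, since $X$ is
homogeneous. Given $R>0$ and $x\in X$, set
$J:=\menge{i\in I}{d_i(x)<R}$. Some $g\in G_J$ moves $x$ into a compact
set that depends only on $J$ and $R$. Then $x$ is $R$-equivalent to $gx$
with respect to the collection in which each $C_i$ with $i\notin J$ is
replaced by $\varnothing$. There are finitely many $J$, so
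Lemma~\ref{l:models} yields (iv).
\end{proof}

Thus finitely many cyclic orders decide the matter for all orders and all
relaxation parameters. In Euclidean space, (iii) always holds, which
explains why Meshulam's theorem needs no hypothesis.

In negative curvature, the criterion becomes an incidence condition.
The sets $(C_i)_{i\in J}$ \emph{meet at infinity} if $\Delta_J$ is bounded
on some ray.

\begin{corollary}
\label{c:hyp}
Suppose that $X$ has negative sectional curvature and that each $C_i$ is a
subspace. Then all orbits are bounded if and only if every subcollection
that meets at infinity has a common point in $X$.
\end{corollary}
\begin{proof}
If a subcollection does not meet at infinity, then the sublevel sets of
$\Delta_J$ contain no ray and so are compact. In this case, and also when
there is a common point, the infimum in Theorem~\ref{t:symm}(iii) is
attained. This proves sufficiency.

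Conversely, let all orbits be bounded, and let $(C_i)_{i\in J}$ meet at
infinity. By Fact~\ref{f:ray}, there is an admissible ray from $p_J$.
By Steps~1 and~2 above, it extends to a line $\gamma$ such that each $C_i$
with $i\in J$ contains a line parallel to $\gamma$. As $X$ has no flat
strips, all these lines have the same image as $\gamma$.
\end{proof}

\section{Three limiting examples}
\label{s:examples}

\subsection{Failure of Meshulam's theorem in hyperbolic space}

\begin{example}
Let $m\ge2$, and let $X=\RR^{m-1}\times\left]0,+\infty\right[$ be the upper
halfspace model of hyperbolic space. Let $A_1,\dots,A_m$ be the affine
hulls of the facets of a full-dimensional simplex in $\RR^{m-1}$, and set
$C_i:=A_i\times\left]0,+\infty\right[$. These subspaces contain vertical
rays, so they meet at infinity. They have no common point.
By Corollary~\ref{c:hyp}, some orbit is unbounded, although every proper
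subcollection has a common point.

If we add a singleton to the collection, then the full least-squares
problem has a solution, while the unbounded orbit persists. So
Theorem~\ref{t:symm}(iii) can be restricted neither to proper
subcollections nor to the full one.
\end{example}

\subsection{Failure for complexes with infinitely many shapes}

The next example is a piecewise linear variant of \cite[Example~4.1]{BT1}.

\begin{example}
Let $X=\RR^2$ and $C_1:=\RR\times\{0\}$. Let $C_2$ be the epigraph of the
piecewise linear function that interpolates $\exp$ at the integers.
Cut the plane along $C_1$, the boundary of $C_2$, and the lines
$\{k\}\times\RR$ with $k\in\mathbb Z$. The resulting cells are polyhedra
without lines, (P2) and (P3) hold, and $C_1,C_2$ are convex subcomplexes.
The two sets are disjoint and at distance zero, so alternating projections
are unbounded by \cite[Corollary~4.6]{BB}. Hence the list in (P1) must be
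finite.
\end{example}

\subsection{Failure of the least-squares criterion for convex sets}

\begin{example}
In $X=\RR^3$, with coordinates $(u,v,w)$, set
\begin{align*}
C_1&:=\{v=0\},& C_2&:=\{v=1+u/2\},\\
C_3&:=\{v=1-u/2\},& C_4&:=\{v+\exp(w)\le3/2\}.
\end{align*}
The three planes cut out a triangle in the $(u,v)$-plane, with vertices
$(\pm2,0)$ and $(0,1)$. Their least-squares point is $(0,8/13)$. Projecting
onto $C_1,C_2,C_3$ in turn gives the cycle
\[
(-6/13,\,0),\quad(-10/13,\,8/13),\quad(-6/13,\,16/13).
\]
With $w=-10$, all these points belong to $C_4$. Therefore conditions (ii)
and (iii) of Theorem~\ref{t:symm} hold.

Suppose that $x$ is a fixed point of $P_4P_2(P_3P_1)^N$. The projectors
$P_1,P_2,P_3$ preserve $w$, whereas $P_4$ strictly decreases $w$ outside
$C_4$. Hence $x\in C_4$, and its $(u,v)$-part is the fixed point of the
planar contraction $P_2(P_3P_1)^N$. As $N\to\infty$, this fixed point tends
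to $P_2(2,0)=(6/5,8/5)$. Since $8/5>3/2$, no such $x$ exists for large $N$.
By Fact~\ref{f:fix}, some orbit is unbounded. So for general convex sets,
even in Euclidean space, nonattainment is not the only obstruction.
\end{example}

\subsection{Open questions}

Two matters are not settled here. First, the constant $\kappa$ in
\eqref{e:main} comes from a compactness argument, and we have no estimate
for it. Second, we do not know whether the orbits in
Theorem~\ref{t:complex} remain bounded without (P3), that is, in all CAT(0)
complexes with finitely many shapes.

\begin{thebibliography}{99}
\setlength{\itemsep}{-2pt}

\bibitem{ADW}
R.~Aharoni, P.~Duchet, and B.~Wajnryb:
Successive projections on hyperplanes,
\emph{Journal of Mathematical Analysis and Applications}~103 (1984),
134--138.

\bibitem{BG}
M.~Baake and U.~Grimm:
\emph{Aperiodic Order, Volume~1: A Mathematical Invitation},
Cambridge University Press, 2013.

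\bibitem{Bacak}
M.~Ba\v{c}\'ak:
\emph{Convex Analysis and Optimization in Hadamard Spaces},
De Gruyter, 2014.

\bibitem{BGP}
I.~B\'ar\'any, J.E.~Goodman, and R.~Pollack:
Do projections go to infinity?, in
\emph{Applied Geometry and Discrete Mathematics: The Victor Klee
Festschrift}, American Mathematical Society, 1991, 51--61.

\bibitem{BB}
H.H.~Bauschke and J.M.~Borwein:
Dykstra's alternating projection algorithm for two sets,
\emph{Journal of Approximation Theory}~79 (1994), 418--443.

\bibitem{BT1}
H.H.~Bauschke and T.T.~Tung:
On a result by Meshulam, arXiv:2506.22553.

\bibitem{BT2}
H.H.~Bauschke and T.T.~Tung:
Extending Meshulam's result on the boundedness of orbits of relaxed
projections onto affine subspaces from finite to infinite-dimensional
Hilbert spaces, arXiv:2602.00544.

\bibitem{BHV}
L.J.~Billera, S.P.~Holmes, and K.~Vogtmann:
Geometry of the space of phylogenetic trees,
\emph{Advances in Applied Mathematics}~27 (2001), 733--767.

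\bibitem{BL}
H.D.~Block and S.A.~Levin:
On the boundedness of an iterative procedure for solving a system of linear
inequalities,
\emph{Proceedings of the American Mathematical Society}~26 (1970),
229--235.

\bibitem{Bridson}
M.R.~Bridson:
On the semisimplicity of polyhedral isometries,
\emph{Proceedings of the American Mathematical Society}~127 (1999),
2143--2146.

\bibitem{BH}
M.R.~Bridson and A.~Haefliger:
\emph{Metric Spaces of Non-Positive Curvature}, Springer, 1999.

\bibitem{Helgason}
S.~Helgason:
\emph{Differential Geometry, Lie Groups, and Symmetric Spaces},
Academic Press, 1978.

\bibitem{Kleiner}
B.~Kleiner:
The local structure of length spaces with curvature bounded above,
\emph{Mathematische Zeitschrift}~231 (1999), 409--456.

\bibitem{LP}
A.~Lytchak and A.~Petrunin:
Cyclic projections in Hadamard spaces, arXiv:2104.09026.

\bibitem{Meshulam}
R.~Meshulam:
On products of projections,
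\emph{Discrete Mathematics}~154 (1996), 307--310.

\bibitem{RC}
D.~Reem and Y.~Censor:
On the boundedness of infinite products of relaxed projections:
perturbations resilience and dynamic string-averaging, arXiv:2607.25797.

\end{thebibliography}
\end{document}
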